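# Bayesian Rate Estimation Is Classical to within a Third of a Spike

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inference of a Poisson rate whose logarithm has a Brownian prior. When the maximum *a posteriori* (MAP) curve is flat it equals the posterior mean of the rate, a fluctuation theorem that the shape of the curve is known to break. We determine, without any expansion, how large the accumulated violation can be. On the whole time axis, for every spike train, volatility and time window, the posterior mean and the MAP curve predict numbers of events that differ by at most $1/3$. The reason is that between $1/3$ and $2/3$ of the influence of an additional spike always falls in its past. Both results are sharp, the extremal case being the Matsumoto–Yor diffusion that follows an infinite burst. On a finite record the difference is at most $1$, and at most $1/3$ plus explicit border terms. As a consequence, the Bayesian and classical field-theoretic estimates of a density from $m$ points on the line are within $1/(6m)$ in Kolmogorov distance.

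---

A rate or a density is often estimated from a list of events by minimizing a penalized likelihood. In Bayesian field theory this minimizer is the classical solution, while the optimal estimator under squared loss is the average over all fluctuations around it [1,2]. The first solves a convex problem, and the second requires a functional integral.

For a Poisson rate with a geometric Brownian prior [3], Auconi, Codello, Burioni and Caldarelli [4] studied the displacement $x_t$ of the log-rate from the MAP curve. They found the fluctuation theorem $\langle e^{x}\rangle=1$ when that curve is flat, and observed that it fails otherwise. Their expansion in the local variance $\nu=\sigma/(2\sqrt\alpha)$, where $\alpha$ is the rate and $\sigma$ the volatility, puts the leading shape correction at order $\nu^{3/2}$. Over a window of length $L$ this leaves room for a discrepancy of $\alpha L\nu^{3/2}$ events, which diverges with both $\alpha$ and $L$.

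General error bounds for Laplace's method [5–8] also need a small parameter, typically a power of the effective dimension over the sample size. Where data are scarce, the Gaussian approximation and its diagrammatic corrections can fail badly [9]. During a long silence, the ratio between the exact causal filter and its Gaussian approximation diverges [10]. We know of no earlier bound on the accumulated discrepancy that is uniform in the data.

In this paper we ask by how many events the fluctuation theorem can fail. With $r^*$ the MAP rate, the answer on the whole time axis is

$$
\sup\ \Big|\int_I r^*_t\,\big(\langle e^{x_t}\rangle-1\big)\,dt\,\Big|=\frac13 , \tag{1}
$$

where the supremum is over all spike trains and all intervals $I$, at any volatility. We first show that the exact posterior mean obeys the MAP equation with one extra bounded term, the asymmetry of the response to a spike. We then find the worst case of this term and solve it exactly. Finally we treat the finite record of Ref. [4].

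The proof uses known results on exponential functionals of Brownian motion [11–14]. It also borrows the duplicate variables used for the Griffiths–Hurst–Sherman inequality [15], and the idea of comparing with a steepest solution from front propagation [16].

## The rate estimation problem

Let $t_1\le\dots\le t_m$ be $m\ge1$ spike times in $(0,T)$. Under the prior, $s=\ln r$ is a Brownian motion with volatility $\sigma$, drift $-\kappa\sigma^2$ and a flat initial law. The posterior is proportional to $e^{-V}$, with

$$
V=\frac1{2\sigma^2}\int_0^T\dot s_t^2\,dt+\kappa(s_T-s_0)-\sum_i s_{t_i}+\int_0^Te^{s_t}dt , \tag{2}
$$

where the first term stands for Wiener measure. The martingale prior of Ref. [4] has $\kappa=1/2$. Rescaling time leaves numbers of events unchanged, so we set $\sigma=1$.

Let $W$ be a standard Brownian motion, and define

$$
P_t\psi(s)=\mathbb E\Big[\psi(s+W_t)\exp\Big(-\int_0^te^{s+W_u}du\Big)\Big]. \tag{3}
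$$

The generator of $P_t$ is $\frac12\partial_s^2-e^s$. The posterior density of $s_t$ is a product of two messages, $p_t\propto\psi^L_t\psi^R_t$. The left message starts as $e^{\kappa s}$ at time $0$ and runs forward. The right message starts as $e^{-\kappa s}$ at time $T$ and runs backward. Each evolves by Eq. (3) and is multiplied by $e^s$ at every spike.

An end of the record is called *open* if it is moved to infinity, with no further spikes and no drift term. Until it meets a spike, the message from an open end is

$$
K(s)=K_0\big(\sqrt{8e^s}\big),\qquad P_tK=K , \tag{4}
$$

where $K_0$ is the modified Bessel function. Indeed $P_L1$, suitably normalized, tends to $K$ as $L\to\infty$, see Appendix A. The problem *on the line* has two open ends.

In the proofs we also allow a single open end, and spikes of any weight $h>0$, which multiply the messages by $e^{hs}$. A finite left end counts as a weight $\kappa$, and a finite right end as $-\kappa$. The total weight is always assumed positive, and $N_t$ denotes the weight before $t$.

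Every message has the form $e^{\mu s}\Lambda(e^s)$, where $\Lambda$ is the Laplace transform of a positive measure and grows at most logarithmically at zero. Hence $|\partial_s^k\psi(s)|\le C_k\psi(s-\ln2)$. The density $p_t$ decays exponentially as $s\to-\infty$. It has all positive moments of $r=e^s$, because $\int e^{W}$ has all negative moments. These bounds are locally uniform in $t$, and they justify the differentiations and integrations by parts below.

## Classical solution

The MAP curve $s^*=\ln r^*$ is the unique minimizer of the convex action, and it satisfies

$$
\dot s^*_t=\int^t r^*_u\,du-N_t , \tag{5}
$$

with integrals starting at the left end. Its slope is $-\kappa$ at a finite end. An open end contributes the cost $\sqrt{8e^s}$ at the nearest spike. Beyond that spike $r^*=2/(t-t')^2$ for some $t'$, so that $|\dot s^*|=\sqrt{2r^*}\to0$.

Write $\rho_t=\langle r_t\rangle$ for the exact posterior mean and $x_t=s_t-s_t^*$. The local and accumulated violations of the fluctuation theorem are

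$$
\eta_t=\ln\langle e^{x_t}\rangle=\ln\frac{\rho_t}{r_t^*},\qquad
\Delta_t=\int^t(\rho_u-r^*_u)\,du . \tag{6}
$$

## Exact balance equations

Let $a=-\partial_s\ln\psi^L_t$ and $b=-\partial_s\ln\psi^R_t$. Both are nondecreasing in $s$, since the messages are log-concave (Appendix A). Integration by parts under $p_t$ gives $\langle a+b\rangle=0$ and $\langle r(a+b)\rangle=\rho_t$. Therefore

$$
\theta_t\equiv\frac{\operatorname{Cov}(r,a)}{\rho_t}=1-\frac{\operatorname{Cov}(r,b)}{\rho_t}\in[0,1]. \tag{7}
$$

Between spikes, the equations for the two messages give

$$
\frac{d}{dt}\langle a\rangle=\rho_t,\qquad
\dot\rho_t=\tfrac12\langle r(a-b)\rangle=\langle ra\rangle-\tfrac12\rho_t .
$$

At a spike $p_t$ is continuous, while $a$ drops by the weight of the spike. At either finite end $\langle a\rangle=-\kappa$. At an open end $\langle a\rangle\to0$, as shown after Eq. (15). It follows that

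$$
\langle a\rangle=\int^t\rho_u\,du-N_t , \tag{8}
$$

$$
\frac{d}{dt}\ln\rho_t=\int^t\rho_u\,du-N_t+\theta_t-\frac12 . \tag{9}
$$

Thus the exact posterior mean solves the classical Eq. (5), with the spike count shifted by at most one half at each time.

The quantity $\theta_t$ has a direct meaning. An additional spike at $t$ multiplies $p_t$ by $r/\rho_t$. By Eq. (8) it raises the total integral of $\rho$ by one, and the integral up to $t$ by $\theta_t$. So $\theta_t$ is the share of that spike's influence which falls in its past. The symmetric Kalman kernel of the local linear regime [4] has $\theta=1/2$.

Subtracting Eq. (5), we find that $\Delta=\langle a\rangle-\dot s^*$ vanishes at both ends, and that

$$
\dot\Delta=r^*(e^\eta-1),\qquad \dot\eta=\Delta+\theta-\tfrac12 . \tag{10}
$$

Let $r_t^{(h)}$ be the MAP rate at $t$ after a weight $h$, of either sign, is added at $t$. It exists whenever the total weight stays positive.

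**Theorem 1.** *If $|\theta_t-\frac12|\le c$ at all times, then at all times*

$$
|\Delta_t|\le c , \tag{11}
$$

$$
r_t^{(-2c)}\le\rho_t\le r_t^{(2c)} , \tag{12}
$$

*where the lower bound in Eq. (12) requires total weight greater than $2c$. On every record one may take $c=1/2$.*

*Proof.* Suppose that $\Delta$ has a minimum below $-c$. The minimum is interior, so $\eta=0$ there, and $\dot\eta<0$ nearby by Eq. (10). Just after it $\eta<0$, hence $\dot\Delta<0$, which is a contradiction. This proves $\Delta\ge-c$ using only $\theta\le\frac12+c$. Time reversal maps $(\Delta,\theta,\kappa)$ to $(-\Delta,1-\theta,-\kappa)$ and gives the other side.

For Eq. (12), add the weight $2c$ at $t_0$ in the classical problem only. Define $\eta$ and $\Delta=\langle a\rangle-\dot s^*$ with the new MAP curve. They still obey Eq. (10), and $\Delta$ still vanishes at the ends, but it jumps by $2c$ at $t_0$. So either $\Delta_{t_0+}\ge c$ or $\Delta_{t_0-}\le-c$.

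Suppose $\eta_{t_0}>0$. In the first case Eq. (10) keeps $\eta>0$ and $\Delta\ge c$ at all later times. In the second it keeps $\eta>0$ and $\Delta\le-c$ at all earlier times. Both are impossible, so $\eta_{t_0}\le0$. The lower bound follows by changing signs, and the last claim is Eq. (7). ∎

## The infinite burst

After the last spike of a record with an open right end, $p_t$ evolves by the Doob transform of $P_t$ by $K$. This is the diffusion

$$
dX=-U(X)\,dt+dB,\qquad U=-K'/K , \tag{13}
$$

with $B$ a Brownian motion. The function $U$ is positive and increasing, and it grows like $\sqrt{2e^s}$.

Let $A_v=\int_0^ve^{W_u}du$. We use four published results, stated here in our normalization.

- **(a)** The process $X_v=\ln(2e^{W_v}/A_v^2)$ is the diffusion (13) started from $+\infty$ (Matsumoto and Yor [11,13]).
- **(b)** The density of $X_v$ is $K\Psi_v$, where $\Psi_v(s)$ is the Hartman–Watson function at $(\sqrt{8e^s},v/4)$. It is smooth in $(s,v)$, and $v^{3/2}\Psi_v$ tends to a positive multiple of $K$ as $v\to\infty$ (Yor; see [12], Theorem 4.1 and Eq. (2.11)).
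- **(c)** The variable $2\sinh(W_v/2)$ has the law of $\sqrt{A_v}$ times an independent standard Gaussian (Bougerol; see [12], Theorem 3.1).
- **(d)** For $\lambda>0$, the integral $\int_0^\infty e^{W_u-\lambda u}du$ has the law of $2/\gamma_{2\lambda}$, where $\gamma_{2\lambda}$ is a gamma variable of shape $2\lambda$ (Dufresne; see [13], Eq. (1.5)).

The Markov property gives $\Psi_{v+t}=P_t\Psi_v>0$. Any solution of Eq. (13) is stochastically below $X$. It converges in law to $X$ as its starting point tends to $+\infty$, as one sees by restarting $X$ at first passage times.

Set $F(v)=\mathbb E[1/A_v]$. Time reversal of $W$ gives $F=\mathbb E[e^{W_v}/A_v]=\partial_v\mathbb E\ln A_v$. As in Ref. [14], we take logarithms in (c):

$$
\mathbb E\ln\frac{A_v}{v}=2\,\mathbb E\,\chi(W_v),\qquad \chi(y)=\ln\frac{\sinh(y/2)}{y/2}.
$$

Legendre's integral reads $\chi'(y)=2\int_0^\infty\sin(ky)\,(e^{2\pi k}-1)^{-1}dk$. Since $F=1/v+\mathbb E\chi''(W_v)$,

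$$
F(v)=\frac1v+2\int_0^\infty\frac{k\,e^{-k^2v/2}}{e^{2\pi k}-1}\,dk\equiv\frac1v+\frac1{12}-g(v). \tag{14}
$$

The function $g$ is smooth, increasing and strictly concave on $[0,\infty)$, with $g(0)=0$.

The mean rate is $R(v)\equiv\mathbb Ee^{X_v}=-2F'(v)$, and it decreases from $\infty$ to $0$. Itô's formula for $X$ and $e^X$ gives

$$
\mathbb E\,U(X_v)=2F,\qquad \mathbb E\big[e^{X_v}U(X_v)\big]=\tfrac12R-R' . \tag{15}
$$

At an open right end, stochastic domination now gives $0\le\langle b\rangle\le2F(t-t_m)\to0$. An open left end is symmetric. This is the boundary condition used in Eq. (8).

By Eqs. (7) and (15), the past share under the law of $X_v$ is

$$
\Theta(v)\equiv1-\frac{\operatorname{Cov}(r,U)}{R}=\frac12+\frac{F''}{F'}+2F .
$$

Substituting Eq. (14), the terms in $v^{-3}$ cancel and

$$
\frac23-\Theta(v)=\frac{-g''+2(g-vg')/v^2+2gg'}{v^{-2}+g'}>0 . \tag{16}
$$

Each term of the numerator is positive by the properties of $g$. The numerator stays bounded as $v\to0$, so $\Theta(0+)=2/3$.

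Now place $n$ spikes at time $0$ on the line. The marginal at $0$ is proportional to $e^{ns}K^2$, which escapes to $+\infty$ as $n\to\infty$. At time $v>0$ the means of $U$, $r$ and $rU$ converge to those of $X_v$, by convergence in law and domination. The MAP slope is $-2/(v+4/n)$. Hence $\theta_v\to\Theta(v)$ and

$$
\Delta_v\to\frac2v-2F(v)=-\frac16+2g(v). \tag{17}
$$

By symmetry $\Delta_{-v}=-\Delta_v$. Relative to the MAP curve, the exact posterior moves one third of a spike out of the burst, one sixth into the silence on each side.

## The one-third law

No other spike train does worse than the burst.

**Theorem 2.** *If the right end is open, then $\theta_t<2/3$ and $\Delta_t\ge-1/6$ at all times, whatever the left end. On the line,*

$$
\frac13<\theta_t<\frac23,\qquad|\Delta_t|\le\frac16,\qquad r_t^{(-1/3)}\le\rho_t\le r_t^{(1/3)} . \tag{18}
$$

*The constants for $\theta$ and $\Delta$ are optimal, and Eq. (1) holds.*

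The proof rests on three facts. The first two are proved in Appendix A and the third in Appendix B. Here unimodal means quasi-concave, so monotone functions are included.

- **(I)** If the right end is open, $\psi^R_t/K$ is nondecreasing and log-concave.
- **(II)** For every left message $\psi^L$, every $h\ge0$ and every $v>0$, the ratio $\Psi_v/(e^{hs}\psi^L)$ is unimodal.
- **(III)** Let $p,\tilde p$ be positive continuous densities with the same mean of $r$, and let $p/\tilde p$ be unimodal. Then $\operatorname{Cov}_p(r,f)\le\operatorname{Cov}_{\tilde p}(r,f)$ for every nondecreasing $f$ for which both sides exist.

*Proof.* Fix $t$, and write $p=p_t$ and $\rho=\rho_t$. We replace the two messages in turn, keeping the mean rate equal to $\rho$.

We first replace the future by silence. Choose $h\ge0$ such that $\tilde p\propto e^{hs}\psi^LK$ has mean rate $\rho$. To see that this is possible, write $\psi^L=e^{\mu s}\Lambda(e^s)$. Then $\tilde p$ is normalizable exactly for $h>-\mu$, and its mean rate is continuous in $h$ and tends to infinity with $h$. If $\mu>0$, the mean at $h=0$ is at most $\rho$, because $\psi^R/K$ is nondecreasing. If $\mu\le0$, the mean tends to zero as $h\downarrow-\mu$.

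By (I) the ratio $p/\tilde p$ is log-concave, so (III) gives

$$
\rho\,\theta_t=\operatorname{Cov}_p(r,a)\le\operatorname{Cov}_{\tilde p}(r,a)=\rho-\operatorname{Cov}_{\tilde p}(r,U). \tag{19}
$$

The last equality is integration by parts, since $-\partial_s\ln\tilde p=a+U-h$.

We next replace the past by an infinite burst. Choose $v$ with $R(v)=\rho$. By (II) the ratio $K\Psi_v/\tilde p$ is unimodal, so (III) gives

$$
\operatorname{Cov}_{\tilde p}(r,U)\ge\operatorname{Cov}_{K\Psi_v}(r,U)=\rho\,[1-\Theta(v)] .
$$

Therefore $\theta_t\le\Theta(v)<2/3$ by Eq. (16). The one-sided argument in Theorem 1 gives $\Delta\ge-1/6$. On the line, time reversal and Theorem 1 with $c=1/6$ give Eq. (18).

The integral in Eq. (1) is a difference of two values of $\Delta$, so it is at most $1/3$ in absolute value. The burst, with $I=[-v,v]$, $n\to\infty$ and then $v\to0$, proves optimality. ∎

## Finite records

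In the model of Ref. [4], Theorem 1 gives $|\Delta_t|\le1/2$ everywhere. Away from the borders the sharp constant is recovered, uniformly in the data. We restore $\sigma$ in the statement, which is proved in Appendix C.

**Theorem 3.** *For the posterior (2) with $\kappa=1/2$, any spike train and $0<t<t_m$,*

$$
-\frac16-\frac{3}{2\sigma^2(t_m-t)}\le\Delta_t\le\frac16+\frac{3}{2\sigma^2t}. \tag{20}
$$

*The constant $1/6$ cannot be lowered on either side.*

## Density estimation

For $\kappa=0$, write $r=MQ$ with $\int Q=1$. Under Eq. (2), $M$ is a gamma variable of shape $m$, independent of $Q$. The law of $Q$ is the posterior of Bialek, Callan and Strong [1], an equivalence discussed in Refs. [2,9]. Thus $\rho/m$ is their Bayesian estimate $\langle Q\rangle$, and $r^*/m$ is their classical solution $Q_{\rm cl}$. On the line, Theorem 2 becomes

$$
\sup_t\Big|\int_{-\infty}^t\big(\langle Q\rangle-Q_{\rm cl}\big)\Big|\le\frac1{6m} \tag{21}
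$$

for every sample of $m$ points and every smoothing length. No smaller constant works for all $m$. In a finite box, Theorem 1 gives $1/(2m)$. For large $m$ both are far below the sampling error, which is of order $m^{-1/2}$.

## Discussion

The fluctuation theorem of Ref. [4] survives arbitrary spike trains in integrated form. Locally it can fail by any factor: long after an infinite burst, Eq. (14) gives $\langle e^{x}\rangle=v^2R/2\sim\sqrt{v/8\pi}$. Weighted by the rate, however, the violations never accumulate.

Sampling is therefore not needed to obtain posterior means of event counts to within a fraction of an event. For any test function $w$ on the line, integration by parts bounds $|\int w\,(\rho-r^*)|$ by one sixth of the total variation of $w$. Two further MAP computations enclose $\rho_t$ at any chosen time.

We have not determined whether the border terms in Eq. (20) are necessary. The best constant valid up to the ends of a finite record lies between $1/6$ and $1/2$. The proofs also rely on the prior being a one-dimensional diffusion, and they do not cover the higher-derivative priors of Refs. [2,9].

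## Appendix A: Order properties of the messages

For a smooth $\psi>0$, call $-(\ln\psi)'$ its *slope*. Call $\psi$ *regular* if its slope is nondecreasing and convex. Write $\psi\succeq\varphi$ if $\psi/\varphi$ is nondecreasing and log-concave.

**Lemma 1.** *Let $\psi,\varphi$ be regular. Then $P_t\psi$ is regular. Each of the following properties passes from $\psi/\varphi$ to $P_t\psi/P_t\varphi$: (i) being nondecreasing; (ii) being quasi-convex; (iii) being nondecreasing and log-concave.*

*Proof.* Regular functions grow at most exponentially. Taking Riemann sums in Eq. (3), $P_t$ is therefore a pointwise limit of alternating Gaussian convolutions and multiplications by $\exp(-\epsilon e^s)$. The limit is smooth, and all the monotonicity and convexity properties pass to it. The multiplications preserve regularity and do not change ratios, so only the convolution remains.

Gaussian convolution does not increase the number of sign changes, and it preserves their order when their number is unchanged [17]. Applied to $\psi-c\varphi$ for all $c>0$, this gives (i) and (ii). It also preserves log-concavity [18].

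Let $Y$ have density $e^{-G(y)}\propto\varphi(y)e^{-(s-y)^2/2\epsilon}$, so that $G'$ is convex. The second logarithmic derivative of the convolution of $\varphi$ at $s$ is $\operatorname{Var}Y/\epsilon^2-1/\epsilon$. We claim that tilting $Y$ by a positive, nondecreasing, log-concave function $q$ cannot increase its variance.

Take two independent copies of $Y$ and write them as $c\pm w$ with $w\ge0$. Then $\operatorname{Var}Y=2\,\mathbb Ew^2$. The log-density of $(c,w)$ has mixed derivative $G''(c-w)-G''(c+w)\le0$. By the FKG inequality [19], nondecreasing functions of $(c,-w)$ are positively correlated. Both $q(c+w)q(c-w)$ and $-w^2$ are such functions, which proves the claim.

The choice $q=\psi/\varphi$ gives (iii). Increasing $s$ is a tilt by an increasing exponential, so the variance is nonincreasing in $s$. Hence the new slope is convex. ∎

Let $K^\lambda(s)=K_{2\lambda}(\sqrt{8e^s})$, so that $K^0=K$. The *chain* consists of the $\Psi_v$, with $v$ increasing from $0$ to $\infty$, followed by the $K^\lambda$, with $\lambda$ increasing from $0$ to $\infty$.

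**Lemma 2.** *The members of the chain are regular and decrease in the order $\succeq$. At fixed $s$, their slope varies continuously along the chain and tends to $+\infty$. Moreover $P_tK^\lambda\propto K^\lambda$, and $\Psi_v\succeq P_v\varphi$ for every regular $\varphi$.*

*Proof.* For $\lambda>0$, the Cameron–Martin formula and (d) give

$$
\lim_{L\to\infty}e^{-\lambda^2L/2}P_Le^{-\lambda s}=e^{-\lambda s}\,\mathbb E\exp(-2e^s/\gamma_{2\lambda})\propto K^\lambda(s).
$$

So $P_tK^\lambda=e^{\lambda^2t/2}K^\lambda$, and the slope of $K^\lambda$ is at least $\lambda$. By Lemma 1, $K^\lambda$ is regular and $K^\lambda\succeq K^{\lambda'}$ for $\lambda<\lambda'$. These statements extend to $\lambda=0$ by continuity.

Let $\varphi$ be regular and $n$ large. Start the diffusion (13) from the density proportional to $e^{ns}\varphi K$. Its density at time $v$ is proportional to $KP_v(e^{ns}\varphi)$. As $n\to\infty$ the initial law escapes to $+\infty$, so these densities converge weakly to $K\Psi_v$. Being log-concave, they also converge pointwise.

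Since $e^{ns}\varphi\succeq\varphi$, Lemma 1 shows that $\Psi_v$ is regular and that $\Psi_v\succeq P_v\varphi$. The choices $\varphi=\Psi_w$ and $\varphi=K$ give the ordering. Continuity of the slope between $v=\infty$ and $\lambda=0$ follows from (b), because pointwise convergence of smooth concave functions to a smooth limit implies convergence of their derivatives. ∎

If $\varphi$ is regular and $\varphi/K$ is nondecreasing, the two lemmas give

$$
-(\ln\Psi_L)'\le-(\ln P_L\varphi)'\le U . \tag{A.1}
$$

Hence $P_L\varphi$, normalized at a point, tends to a multiple of $K$. The case $\varphi=1$ justifies Eq. (4).

All messages are regular by Lemmas 1 and 2. Fact (I) holds because the relation $\psi\succeq K$ is true at an open end and is preserved by $P_t$ and by spikes.

For (II), we show that every left message $\psi$ has a quasi-convex ratio $\psi/\Phi$ with every member $\Phi$ of the chain. The factor $e^{hs}$ in (II) counts as one more spike.

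*Initial message.* The ratio $e^{\kappa s}/\Phi$ is log-convex, and $K/\Phi$ is monotone.

*Silence.* For $\Phi=K^\lambda$, or $\Phi=\Psi_v$ with $v>t$, the function $\Phi$ is proportional to $P_t$ applied to a member of the chain. Lemma 1(ii) then applies. For $v\le t$ we have $\Psi_v\succeq P_v(P_{t-v}\psi)$, so the ratio is monotone.

*Spike.* Let $a$ be the slope of $\psi$. Suppose that $e^{hs}\psi/\Phi$ is not quasi-convex, and let $u$ be the slope of $\Phi$. Then there are $s_1<s_2$ with

$$
a(s_1)<u(s_1)+h,\qquad a(s_2)>u(s_2)+h .
$$

Move down the chain to a member $\Phi_1$ whose slope satisfies $u_1(s_2)=u(s_2)+h$. Since $\Phi\succeq\Phi_1$, the difference $u_1-u$ is nonincreasing, so $u_1(s_1)\ge u(s_1)+h$. Thus $\psi/\Phi_1$ has a positive derivative at $s_1$ and a negative derivative at $s_2$. This contradicts its quasi-convexity, and (II) follows.

## Appendix B: Covariance comparison

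We prove (III), working in the variable $r$. By Fubini's theorem it suffices to take $f=\mathbb 1_{r>y}$. With $q=p/\tilde p$ and $\rho$ the common mean, we must show that

$$
H(y)=\int_0^y(\rho-r)(1-q)\,\tilde p\,dr=\int_y^\infty(r-\rho)(1-q)\,\tilde p\,dr\ge0 .
$$

Assume $p\neq\tilde p$. A single crossing would make the means differ, so $\{q>1\}=(r_1,r_2)$ with $0<r_1<r_2<\infty$.

For $y\le r_1$, the functions $(1-q)\mathbb 1_{r<y}$ and $\rho-r$ are both nonincreasing. The second has zero mean under $\tilde p$. Thus $H(y)$ is their covariance, which is nonnegative. The case $y\ge r_2$ follows in the same way from the second integral.

On $(r_1,r_2)$ the derivative $H'(y)$ has the sign of $y-\rho$. The minimum of $H$ on $[r_1,r_2]$ is therefore at an endpoint or at $y=\rho$. It remains to check

$$
H(\rho)=\int(\rho-r)_+(\tilde p-p)\,dr .
$$

Subtract from the convex function $(\rho-r)_+$ its chord through $r_1$ and $r_2$. This does not change the integral, and it leaves a nonnegative integrand. ∎

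## Appendix C: Border terms

**Lower bound in Eq. (20).** Give the last spike weight $1/2$, and let it be followed by an open end. Tildes refer to this modified record. At the last spike, the ratio of the two right messages is

$$
\frac{e^sP_{T-t_m}e^{-s/2}}{e^{s/2}K}=\frac{P_{T-t_m}e^{-s/2}}{K^{1/2}}\cdot\frac{e^{s/2}K^{1/2}}{K},
$$

where $K^{1/2}$ is the member of the chain with $\lambda=1/2$. The first factor is nondecreasing by Lemma 1(i), since $K^{1/2}$ has slope at least $1/2$. The second is proportional to $U$. So $\psi^R_t/\tilde\psi^R_t$ is nondecreasing for all $t<t_m$.

The left messages agree, so the mean of $a$ is at least its mean in the modified record. With $d=s^*-\tilde s^*$, Theorem 2 gives

$$
\Delta_t\ge\tilde\Delta_t-\dot d_t\ge-\tfrac16-\dot d_t .
$$

Let $\ell=\sqrt{2/\tilde r^*}$ and $\ell_m=\ell_{t_m}$. Just before the last spike, $\dot s^*\le1/2$ and $\dot{\tilde s}{}^*=1/2-2/\ell_m$. Hence

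$$
\ddot d=\tilde r^*(e^d-1),\qquad\dot d_0=0,\qquad\dot d_{t_m-}\le2/\ell_m .
$$

If $d_0\le0$, then $\dot d\le0$ and we are done. Otherwise $d>0$ and $\dot d\ge0$ throughout.

The quantity $G=\dot{\tilde s}{}^*-2/\ell$ obeys $\dot G=-G/\ell$ between spikes and jumps down at spikes. It starts negative, so it stays negative. Equivalently $\dot\ell>-1$. Thus $\ell_t\le w\equiv\ell_m+t_m-t$, and $\ddot d\ge2d/w^2$.

The function $\phi=w^2+2\ell_m^3/w$ satisfies $\ddot\phi=2\phi/w^2$ and $\dot\phi\le0$, with $\dot\phi_{t_m}=0$. So $\dot d\phi-d\dot\phi$ is nondecreasing, and

$$
\dot d_t\,w^2\le\dot d_t\phi_t-d_t\dot\phi_t\le\frac2{\ell_m}\cdot3\ell_m^2=6\ell_m .
$$

Since $w^2\ge4\ell_m(t_m-t)$, we obtain $\dot d_t\le3/[2(t_m-t)]$.

**Upper bound.** Reverse time. The record now ends with the factor $e^{s/2}$, which is a spike of weight $1/2$. Append an open end after it. The ratio of the right messages there is $1/K$, which is increasing, and $\dot d=2/\ell$ at that point.

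Now $G$ starts below $1/2$, so it is negative after the first spike, which is the original $t_m$. The preceding argument applies between any later time and the end of the record. It gives the upper bound for $t<t_m$.

**Optimality.** Place $n$ spikes at time $L$ and one at $2L$, take $T=3L$, and let $L\to\infty$. The left message at $0$ and the right message at $2L-$ have nondecreasing ratios with $K$. By Eq. (A.1), both converge to $K$ on their way to the burst. The marginal at $L+v$ is log-concave and $-1/2\le b\le U$, so $\langle b\rangle$ converges to its value for the burst on the line.

The argument for $G$, applied to $s^*$ in both time directions, gives $|\dot s^*|<\sqrt{2r^*}$ on $(0,2L)$. On each of the two gaps we then have $r^*=2k^2/\cos^2[k(t-t')]$ with $k\le\pi/L$, and $2r^*-(\dot s^*)^2=4k^2\to0$. The MAP slopes on the two sides of the burst differ by $n$, so they tend to $\pm n/2$. The MAP curve therefore also converges to that of the burst on the line.

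The same reasoning applies at $L-v$. Letting $n\to\infty$ and then $v\to0$, Eq. (17) gives $\Delta_{L\pm v}\to\mp1/6$, while the border terms have vanished. ∎

## References

[1] W. Bialek, C. G. Callan and S. P. Strong, *Phys. Rev. Lett.* **77** (1996) 4693.

[2] J. B. Kinney, *Phys. Rev. E* **92** (2015) 032107.

[3] T. Mora and I. Nemenman, *Phys. Rev. Lett.* **123** (2019) 198101.

[4] A. Auconi, A. Codello, R. Burioni and G. Caldarelli, *Field Theory of Bayesian Rate Estimation*, arXiv:2509.06129.

[5] V. Spokoiny, arXiv:2204.11038.

[6] M. J. Kasprzak, R. Giordano and T. Broderick, arXiv:2209.14992.

[7] A. Katsevich, arXiv:2306.07262.

[8] A. Katsevich and A. Katsevich, arXiv:2602.23151.

[9] W.-C. Chen, A. Tareen and J. B. Kinney, *Phys. Rev. Lett.* **121** (2018) 160605.

[10] H. Qin and D. Wang, arXiv:2610.35958.

[11] H. Matsumoto and M. Yor, *Nagoya Math. J.* **159** (2000) 125.

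[12] H. Matsumoto and M. Yor, *Probab. Surv.* **2** (2005) 312.

[13] H. Matsumoto and M. Yor, *Probab. Surv.* **2** (2005) 348.

[14] A. Comtet, C. Monthus and M. Yor, *J. Appl. Probab.* **35** (1998) 255.

[15] R. S. Ellis, J. L. Monroe and C. M. Newman, *Commun. Math. Phys.* **46** (1976) 167.

[16] A. N. Kolmogorov, I. G. Petrovskii and N. S. Piskunov, *Bull. Moscow Univ. Math. Mech.* **1** (1937) 1.

[17] S. Karlin, *Total Positivity* (Stanford University Press) 1968, Chap. 5.

[18] A. Prékopa, *Acta Sci. Math. (Szeged)* **34** (1973) 335.

[19] S. Karlin and Y. Rinott, *J. Multivariate Anal.* **10** (1980) 467.
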